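# The Greedy Bound for Locating Bank Accounts: A Short Proof with Arbitrary Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuejols, Fisher and Nemhauser showed that, when at most $K$ accounts may be opened, the gap between the greedy value and the Lagrangian dual bound is at most $[(K-1)/K]^K$ times the gap between a reference value and that bound. The theorem allows arbitrary real revenues and fixed costs. Its published proof contains an error, and the authors later described their correct proof as long and intricate. We give a short proof of the full theorem. We hold the largest fixed cost in reserve for each round that the heuristic has not yet played. The gap, with the reserve included, then contracts by the factor $(K-1)/K$ in every round, unless the first account chosen is already optimal. Without fixed costs this is the familiar greedy recurrence. The contribution is that the same recurrence handles fixed costs of either sign, early termination and the dual bound together. We also give brief proofs that the constant is best possible for every $K\ge2$.

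---

A firm that pays its clients by check can lengthen clearing times by choosing where to keep its accounts. Let $I=\{1,\dots,m\}$ index the clients and $J=\{1,\dots,n\}$ the candidate locations. Paying client $i$ from location $j$ is worth $c_{ij}$, an account at $j$ costs $d_j$, and at most $K$ accounts may be opened. The numbers $c_{ij}$ and $d_j$ are arbitrary reals. The resulting problem (P) is

$$z=\max\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}-\sum_{j\in J}d_jy_j \tag{1}$$

subject to

$$\sum_{j\in J}x_{ij}=1,\qquad i\in I, \tag{2}$$

$$1\le\sum_{j\in J}y_j\le K,\qquad 0\le x_{ij}\le y_j\le1,\qquad i\in I,\ j\in J, \tag{3}$$

$$x,\ y\ \text{ integral}. \tag{4}$$

The main result of Cornuejols, Fisher and Nemhauser [3, Lemma 1 and Theorems 1–4] is a tight bound on the errors of the greedy heuristic and of a Lagrangian dual for (P). Their proof treats nonpositive fixed costs by forming a weighted sum of $K$ inequalities, and then reduces the general case to that one. In a later note [5] they report that A. J. Goldman found an error in this proof. They refer the reader to their original argument [4], which they call "correct, but long and intricate."

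Simpler proofs are known for parts of the result. When $d=0$, the standard argument shows that each greedy step closes at least $1/K$ of the remaining gap. Williamson and Shmoys [12, §2.5] present it for the integer optimum. Fahrbach, Liaee and Zadimoghaddam [6, Lemma 4.2] apply it to the linear relaxation of concave coverage problems, and Chakrabarty and Cote [2] use the same recurrence to obtain dual certificates for monotone submodular functions. Fixed costs destroy monotonicity, so these results do not cover (P). Nemhauser, Wolsey and Fisher [10] allow submodular functions whose increments are bounded below, with a reference value like the one used here, but that result compares the heuristic with the integer optimum. Thizy [11] strengthens the greedy bound using quantities observed during the run.

We show that the standard recurrence proves the whole theorem once it is applied to the right quantity. The Lagrangian relaxation is due to Geoffrion [8], and the use of the greedy revenues as multipliers comes from [3]. Letting the heuristic play idle rounds is a form of the dummy-element device of Buchbinder et al. [1]. Harshaw et al. [9] use a different round-dependent potential to analyze a modified greedy rule in the presence of costs.

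The error measures are recalled in §1, and the dual and the heuristic in §2. The bound and its tightness are proved in §3. In §4 we compare the argument with its predecessors. No result from the literature is used in the proofs.

## 1. The Measures of Error

Following [3], put

$$D=\max_{j\in J}d_j,\qquad z_R=\sum_{i\in I}\min_{j\in J}c_{ij}-KD,\qquad \alpha=\frac{K-1}{K}.$$

Let $z_g$ be the greedy value and $z_D$ the value of the Lagrangian dual, both defined in §2. Let $z_{\rm LP}$ be the optimum of (1)–(3). Errors are measured from the reference value $z_R$:

$$G_g=\frac{z-z_g}{z-z_R},\qquad H_D=\frac{z_D-z}{z_D-z_R},\qquad H_{\rm LP}=\frac{z_{\rm LP}-z}{z_{\rm LP}-z_R}.$$

As in [3], a ratio is considered only when its denominator is nonzero. We take $1\le K\le n$, so that the heuristic never runs out of candidates. Remark 1 covers $K>n$.

## 2. The Lagrangian Dual and the Greedy Rounds

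Attach a multiplier $u_i$ to each equation in (2). Let $z_D(u)$ be the maximum, subject to (3) and (4), of

$$\sum_i u_i+\sum_j\Big[\sum_i(c_{ij}-u_i)x_{ij}-d_jy_j\Big],$$

and let $z_D=\min_u z_D(u)$. For fixed $y_j$, the largest value of the $j$th bracket is $\rho_j(u)y_j$, where

$$\rho_j(u)=\sum_i\max(0,\,c_{ij}-u_i)-d_j .$$

Therefore

$$z_D(u)=\sum_i u_i+\max_{T\subseteq J,\ 1\le|T|\le K}\ \sum_{j\in T}\rho_j(u). \tag{5}$$

In the same way, a solution of (2) and (3) has objective value at most $\sum_iu_i+\sum_j\rho_j(u)y_j$. The polytope $\{y\in[0,1]^n:1\le\sum_j y_j\le K\}$ has 0-1 vertices, so this is at most (5). Hence $z\le z_{\rm LP}\le z_D$.

We run the heuristic for exactly $K$ rounds, numbered $t=0,\dots,K-1$. Let $S_t$ be the set of locations open after $t$ rounds, and put

$$u_i^0=\min_{j\in J}c_{ij},\qquad u_i^t=\max_{j\in S_t}c_{ij}\ \ (t\ge1),\qquad v_t=\sum_iu_i^t-\sum_{j\in S_t}d_j .$$

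For $t\ge 1$, $v_t$ is the objective value of $S_t$. Opening a location $j\notin S_t$ would change $v_t$ by $\rho_j(u^t)$.

**The Greedy Heuristic.** Start with $S_0=\emptyset$. In round $t$, choose $j\notin S_t$ with $\rho_j(u^t)$ largest, breaking ties arbitrarily. If $t\ge1$ and $\rho_j(u^t)<0$, the round is *idle* and $S_{t+1}=S_t$. Otherwise $S_{t+1}=S_t\cup\{j\}$. The greedy value is $z_g=v_K$.

An idle round changes nothing, so every later round is idle too. Thus this is the heuristic of [3], which stops at the first idle round.

Write $\delta_t=v_{t+1}-v_t$ for the gain in round $t$. By the greedy rule, $\rho_j(u^t)\le\delta_t$ for all $j\notin S_t$, and $\delta_t\ge0$ for $t\ge1$. In every round we also have

$$\delta_t+D\ge0\qquad\text{and}\qquad |S_t|\,D\le tD. \tag{6}$$

Indeed, $\rho_j(u)\ge-D$ for all $j$ and $u$. So a round that opens a location has $\delta_t\ge-D$, and it has $|S_t|=t$. An idle round has $\delta_t=0$ and $|S_t|\le t$, and it can occur only if $D>0$.

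## 3. Analysis of the Greedy and Dual Bounds

When $d=0$, equation (5) gives $z_D-v_t\le K\delta_t$, so each round closes $1/K$ of the gap. With fixed costs, this inequality acquires an extra term $tD$. We therefore add to the gap a reserve of $D$ for each of the $K-t$ unplayed rounds. The two terms total $KD$, which is exactly $K$ times the reserve released in one round, and the recurrence is restored.

**Lemma 1.** *If $\delta_t\ge0$, then $z_D\le v_t+tD+K\delta_t$.*

**Proof.** For $j\notin S_t$ we have $\rho_j(u^t)\le\delta_t$. For $j\in S_t$ we have $\rho_j(u^t)=-d_j\le\delta_t+(D-d_j)$, by (6). Since $\delta_t$ and all the numbers $D-d_j$ are nonnegative, (5) gives

$$z_D\le\sum_iu_i^t+K\delta_t+\sum_{j\in S_t}(D-d_j)=v_t+|S_t|D+K\delta_t .$$

Now apply the second inequality of (6). Q.E.D.

**Theorem 1** ([3, Lemma 1]). *For all real $c_{ij}$ and $d_j$ and all $1\le K\le n$,*

$$0\le z_D-z_g\le\alpha^K(z_D-z_R).$$

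**Proof.** Let $g_t=z_D-v_t+(K-t)D$. Then

$$g_0=z_D-z_R,\qquad g_K=z_D-z_g\ge0,\qquad g_t-g_{t+1}=\delta_t+D\ge0 .$$

If $\delta_0<0$, the best set $T$ in (5) at $u^0$ is a singleton. Then $z_D\le v_0+\delta_0=v_1\le z_g$, so $g_K=0\le\alpha^Kg_0$.

Otherwise Lemma 1 applies in every round and gives

$$g_t\le K(\delta_t+D)=K(g_t-g_{t+1}).$$

Thus $g_{t+1}\le\alpha g_t$, and $g_K\le\alpha^Kg_0$. Q.E.D.

**Theorem 2** ([3, Theorems 1 and 2]). *Under the same assumptions, each of $G_g$, $H_D$ and $H_{\rm LP}$ is at most $\alpha^K<1/e$ whenever it is defined.*

**Proof.** Theorem 1 says that $z_g-z_R\ge(1-\alpha^K)(z_D-z_R)$, and its proof shows that $z_R\le z_g$. The inequality remains true when $z_g$ is increased or $z_D$ is decreased. Now use $z_g\le z\le z_{\rm LP}\le z_D$. Q.E.D.

**Remark 1.** If $K>n$, call a round idle also when no candidate remains. For $D\ge0$, (6) still holds and the proofs are unchanged. For $D<0$, every $\rho_j(u)$ is positive, so the heuristic opens all of $J$ and (5) gives $z_D\le z_D(u^K)=z_g$. Every error ratio that is defined is then zero.

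**Remark 2.** The proof uses only two properties of $D$: it is at least $d_j$ for each opened location, and it is nonnegative if some round is idle. Theorem 1 therefore remains true if $D$ is replaced, in the definition of $z_R$, by the largest cost actually paid in a round, an idle round paying zero. In this form the bound is not weakened by the cost of a location that the heuristic never opens.

We turn to tightness, which is Theorems 3 and 4 of [3]. One construction, similar to the partition systems of Feige [7], supplies both examples. Fix $K\ge2$ and let $d=0$. The clients are the $m=K^N$ words of length $N$ over $\{1,\dots,K\}$. A location is a pair $(p,a)$, and it *covers* the words whose $p$th letter is $a$. Set $c_{ij}=1$ if $j$ covers $i$, and $c_{ij}=0$ otherwise.

Taking every $u_i=1$ in (5) shows that $z_D\le m$. Also, any $K$ locations with distinct positions $p$ leave exactly $(K-1)^KK^{N-K}=\alpha^Km$ words uncovered.

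**Theorem 3.** *Let $N=K\ge2$, and let the locations be $(1,1),\dots,(K-1,1)$ and $(K,1),\dots,(K,K)$. For a suitable breaking of ties, $G_g=\alpha^K$ and the upper bound in Theorem 1 holds with equality.*

**Proof.** The last $K$ locations partition the words, so $z=z_D=m$ and $z_R=0$. Suppose that $(1,1),\dots,(t,1)$ are open, where $0\le t<K$. Every other location tests a position beyond $t$, so it covers exactly $1/K$ of the uncovered words. The heuristic may therefore open $(t+1,1)$. It ends with $K$ distinct positions, and $z_g=(1-\alpha^K)m$. Q.E.D.

**Theorem 4.** *Let $N\ge K\ge2$, and let the locations be $(1,1),\dots,(N,1)$. For fixed $K$, both $H_D$ and $H_{\rm LP}$ tend to $\alpha^K$ as $N\to\infty$.*

**Proof.** Here $z=(1-\alpha^K)m$. Only the all-ones word is covered by every location, so $z_R=1$.

In the linear relaxation set every $y_j=K/N$. A word with $s$ ones can be assigned the amount $\min(1,Ks/N)$ at locations that cover it. Any remainder fits at the other locations because $\sum_jy_j=K\ge1$.

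For a uniformly random word, $Ks/N$ has mean $1$ and variance $(K-1)/N$. Hence

$$1\ge\frac{z_D}{m}\ge\frac{z_{\rm LP}}{m}\ge1-\mathbb E\,\Big|\frac{Ks}{N}-1\Big|\ge1-\sqrt{\frac{K-1}{N}} .$$

So $z_D/m$ and $z_{\rm LP}/m$ tend to $1$, while $z_R/m$ tends to $0$. Q.E.D.

## 4. Comparison with the Earlier Proofs

It is natural to try to deduce Theorem 1 from the case of nonpositive fixed costs. The reduction in [3] subtracts $D$ from every $d_j$ and replaces $K$ by the number $K'$ of locations in an optimal Lagrangian solution. It then asserts that the new dual value is $z_D'=z_D+K'D$. This can fail.

For example, let $m=n=3$, $K=2$ and every $d_j=1$, with $c_{ij}=1$ for $i\ne j$ and $c_{ii}=0$. The fractional solution $y_j=\tfrac12$ and the multipliers $u_i=\tfrac12$ both have value $\tfrac32$, so $z_D=\tfrac32$. If $K'=1$, the multipliers $u_i=0$ give $z_D'\le2<\tfrac52$. If $K'=2$, the multipliers $u_i=1$ give $z_D'\le3<\tfrac72$. The trouble is that the relaxation may open a fractional number of accounts.

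The proof in §3 never asks how many accounts the relaxation opens. It needs no second instance, optimal multiplier, weighted sum of inequalities, submodularity or linear programming duality. It also makes no use of the round in which the heuristic stops, since early termination and the signs of the costs are both absorbed by (6). Finally, it explains the reference value: $z_R$ is the starting value $v_0$ less the initial reserve $KD$.

For $d=0$ the reserve vanishes and the proof becomes the standard recurrence, which we do not claim to shorten. The simplification is for the theorem at full strength, whose proof now consists of that recurrence, observation (6) and one immediate case. We know of no comparably short earlier proof of the full statement. We have not checked the full texts of [4], [10] and [11]: our account of [4] rests on its authors' description in [5], that of [11] on its abstract, and that of [10] on its abstract and our recollection.
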